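\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Lap}{\operatorname{Lap}}

\title{Short Regret Proofs for Multi-Agent Bandits\\ Over Erd\H{o}s--R\'enyi Random Networks}
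\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Liu, Qiu, Yang and Xu (2025) on $K$-armed bandits played by $N$ agents with heterogeneous rewards. The agents communicate over a connected graph with algebraic connectivity $\lambda$, each of whose edges is available with probability $p$ in each round. The theorem bounds the regret of Gossip Successive Elimination (GSE) by $\calO\big(\sum_{k:\Delta_k>0}\frac{\log T}{\Delta_k}+\frac{N^2\log T}{p\lambda}+\frac{KN^2\log(NT)}{p}\big)$. We show that this is false with a constant independent of $K$, so either the bound or the algorithm has to change. We give a short, self-contained proof for each choice. For GSE with its original parameters, the bound holds with both network terms multiplied by $K$, and this is tight. If the operations of GSE are run in phases, the stated bound holds in full, and its last term improves to $KN+N^2$. The second proof takes about one page. Both rest on the observation that once the gossip matrices have mixed, every elimination has also reached every agent.
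\end{abstract}

\section{Introduction}\label{sec:intro}
In a multi-agent multi-armed bandit (MA-MAB) with heterogeneous rewards, the value of an arm is its mean reward averaged over all agents. An agent sees only its own rewards, so it must communicate to find the best arm. Gossip achieves this with logarithmic regret on fixed graphs \citep{zhu2021,zhang2025} and on dense Erd\H{o}s--R\'enyi graphs \citep{xu2023}.

\citet{liu2025} allow any connected base graph and any link probability $p\in(0,1]$. Their main result (Theorem~5.3 there) states that their algorithm GSE has regret $\calO(\calR)$, where
\begin{equation}\label{eq:R}
\calR=\sum_{k:\Delta_k>0}\frac{\log T}{\Delta_k}+\frac{N^2\log T}{p\lambda}+\frac{KN^2\log(NT)}{p}.
\end{equation}
Their proof analyzes the network twice. A spectral argument controls the estimates, and a separate argument about waiting times on edges and waves of disagreement controls the pull counts. The estimates and their average are then expanded back to the first round, and the difference is bounded in three parts. This leads to our question: \emph{can one property of the network, applied to the most recent rounds, carry the regret analysis?}

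\paragraph{Contribution.}
It can, once the statement is corrected. On a deterministic instance, GSE has regret at least $\frac{K-1}{2}\calR$ for all large $T$ (Theorem~\ref{thm:lower}). The theorem therefore cannot be proved as printed, and we prove both of its natural repairs.
\begin{enumerate}
\item \emph{Same algorithm.} GSE satisfies \eqref{eq:R} with the last two terms multiplied by $K$ (Theorem~\ref{thm:gse}). For each fixed $K$ this is the original statement, and neither factor $K$ can be removed.
\item \emph{Same bound.} A phased form of GSE, with the same inputs, messages and weights, has regret $\calO(\calR)$ with an absolute constant, for all $N,K,T,p$ and all connected base graphs (Theorem~\ref{thm:pgse}).
\end{enumerate}
Three observations shorten the argument. First, a well-mixed product of gossip matrices has positive entries, so mixing already implies that eliminations spread. This is all that the phased algorithm needs. Second, an agent running GSE moves along a periodic list of arms, and a one-line induction compares the positions of two agents. Third, the elimination test depends only on the difference of two estimates, which we compare with the network average one mixing time earlier. Hoeffding's inequality is the only result we import.

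\section{Related Works}
\paragraph{Gossip over random networks.}
The mean-square analysis of randomized gossip is due to \citet{boyd2006}. Versions for Erd\H{o}s--R\'enyi networks appear in \citet{lei2020} and \citet{achddou2024}, and the case $\theta=1$ of our Lemma~\ref{lem:contract} is the estimate that \citet{liu2025} quote from the latter. \citet{bajovic2012} determine the asymptotic large-deviation rate of such matrix products. We need only a crude finite-time tail bound, which we derive from Jensen's inequality.

\paragraph{Distributed multi-agent multi-armed bandit.}
The model, GSE, and the idea of separating recent from old increments at the mixing time come from \citet{liu2025}. GSE builds on successive elimination \citep{evendar2006} and on the gossip estimator used by \citet{zhu2021}. \citet{zhang2025} combine elimination with consensus estimation, and \citet{barnea2024} study round-robin agents that forward their eliminations when rewards are homogeneous. \citet{wang2026} reuse the error decomposition of \citet{liu2025} for vector rewards. We know of no other analysis of GSE itself.

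The phased algorithm is assembled from known ideas. Elimination in phases is due to \citet{auer2010}, and was applied to heterogeneous rewards by \citet{shi2021} and \citet{li2021}. Gossiping a frozen vector for a block of rounds appears in \citet{martinez2019} and \citet{qiu2026}, on fixed graphs.

\section{Setting and Notations}\label{sec:setting}
\paragraph{General Notations.}
We write $[n]=\{1,\dots,n\}$ and $J=\bone\bone^\top/N$, and $e_i$ is the $i$-th basis vector of $\mathbb{R}^N$. Logarithms are natural, and $\calO(\cdot)$ hides absolute constants only. Throughout, $N,K,T\ge2$.

\paragraph{Multi-Agent Multi-armed Bandit.}
In round $t\in[T]$, agent $i\in[N]$ pulls an arm $A_i(t)\in[K]$. Its rewards from arm $k$ are identically distributed in $[0,1]$ with mean $\mu_{i,k}$, and all rewards are independent. As usual \citep{lattimore2020}, we draw the rewards in advance. Let $M_{i,k}(n)$ be the average of the first $n$ rewards of agent $i$ from arm $k$, with $M_{i,k}(0)=0$. If $T_{i,k}(t)$ counts the pulls of $k$ by $i$ through round $t$, the local estimate is $\muhat_{i,k}(t)=M_{i,k}(T_{i,k}(t))$.

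Put $\mu_k=\frac1N\sum_i\mu_{i,k}$, fix a maximizer $k^*$, and let $\Delta_k=\mu_{k^*}-\mu_k$. The global regret is
\[
\Reg_T=\E\sum_{i\in[N]}\sum_{t\in[T]}\Delta_{A_i(t)}.
\]
The base graph $\calG$ on $[N]$ is connected, and $\lambda=\lambda_{N-1}(\Lap(\calG))\in(0,N]$ is the second smallest eigenvalue of its Laplacian. All results are under the following assumption.

\begin{assumption}[Erd\H{o}s--R\'enyi Random Graph]
The graph $\calG_t$ retains each edge of $\calG$ with probability $p\in(0,1]$, independently across edges and rounds and independently of the rewards. In round $t$, agent $i$ hears only from its neighbors $\calN_i(t)$ in $\calG_t$.
\end{assumption}

\section{Algorithms: \texttt{GSE} and \texttt{Phased GSE}}\label{sec:alg}
We first recall GSE from \citet{liu2025}. It uses the symmetric, doubly stochastic matrices $W_t=I-\Lap(\calG_t)/N$ and the parameters
\[
\tau^*=\Big\lceil\frac{2N\log T}{p\lambda}\Big\rceil,\qquad
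L^*=N\Big\lceil-\frac{2\log(NT)}{\log(1-p)}\Big\rceil .
\]
We abbreviate $Q=KL^*$ and $w=2\tau^*$. The confidence radius is $c_{i,k}(t)=c(T_{i,k}(t))$, for the nonincreasing function
\[
c(n)=\sqrt{\frac{4\log T}{N\max\{n-Q,1\}}}+\frac{4(\sqrt N+\tau^*)}{\max\{n-Q,1\}} .
\]
Agent $i$ sends its estimates $z_{i,k}$ and its active set $\calS_i$ to its neighbors, and updates them by
\begin{align}
z_{i,k}(t+1)&=\sum_j[W_t]_{i,j}\,z_{j,k}(t)+\muhat_{i,k}(t)-\muhat_{i,k}(t-1),\label{eq:gossip}\\
\calS_i&\leftarrow\bigcap_{j\in\calN_i(t)\cup\{i\}}\calS_j .\label{eq:cap}
\end{align}
We write $\calS_i(t)$ for the active set at the start of round $t$.

\begin{algorithm}[ht]
\caption{\texttt{GSE} for agent $i$ \citep{liu2025}}\label{alg:gse}
\begin{algorithmic}[1]
\STATE $\calS_i\leftarrow[K]$ and $z_{i,k}(1)\leftarrow0$ for all $k$
\FOR{$t=1,\dots,T$}
\STATE Pull a least-pulled arm of $\calS_i$, and apply \eqref{eq:gossip} to every arm
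\STATE \emph{Test:} drop $k$ from $\calS_i$ if $z_{i,k'}(t)-z_{i,k}(t)\ge c_{i,k'}(t)+c_{i,k}(t)$ for some $k'\in\calS_i$
\STATE Apply \eqref{eq:cap}
\ENDFOR
\end{algorithmic}
\end{algorithm}

The original description leaves three points open, which we fix as follows. Ties go to the arm of smallest index. At $p=1$, the ceiling in $L^*$ takes its limiting value $1$. An agent whose active set is empty plays arbitrarily.

Algorithm~\ref{alg:pgse} performs the same operations one after another. No new sample enters an estimate while it is being averaged, which permits a smaller radius.

\begin{algorithm}[ht]
\caption{\texttt{Phased GSE} (PGSE) for agent $i$}\label{alg:pgse}
\begin{algorithmic}[1]
\STATE $\calS_i\leftarrow[K]$ and $z_{i,k}\leftarrow0$ for all $k$
\FOR{$m=1,2,\dots$, until $T$ rounds have been played}
\STATE Put $b_m=\lceil 4^m\log(T)/N\rceil$ and $\rho_m=2^{-m}+\sqrt N/T$
\STATE \emph{Sample:} pull each $k\in\calS_i$ exactly $b_m$ times, and set $z_{i,k}\leftarrow M_{i,k}(b_m)$
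\STATE \emph{Average:} for $w$ rounds, pull any arm of $\calS_i$ and set $z_{i,k}\leftarrow\sum_j[W_t]_{i,j}z_{j,k}$ for all $k$
\STATE \emph{Test:} drop $k$ from $\calS_i$ if $z_{i,k'}-z_{i,k}>2\rho_m$ for some $k'\in\calS_i$
\STATE \emph{Agree:} for $w$ rounds, pull any arm of $\calS_i$ and apply \eqref{eq:cap}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analyses}\label{sec:theos}
This section states the results. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Upper Bound}
Let $\Phi(t,s)=W_{t-1}\cdots W_s$, with $\Phi(s,s)=I$. Let $E$ be the event that, for all $s,n\in[T]$ and $k\in[K]$,
\begin{equation}\label{eq:E}
\|\Phi(s+w,s)-J\|_{\mathrm{op}}\le\frac1T
\qquad\text{and}\qquad
\Big|\frac1N\sum_jM_{j,k}(n)-\mu_k\Big|\le\sqrt{\frac{\log T}{Nn}} .
\end{equation}
This event does not depend on the algorithm.

\begin{lemma}[Mixing spreads eliminations]\label{lem:good}
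We have $\PP(E^c)\le(N+2K)/T$. Suppose that $T>N$ and $E$ holds. If all agents apply \eqref{eq:cap} in rounds $s,\dots,s+w-1$, then
\begin{equation}\label{eq:spread}
\calS_i(s+w)\subseteq\calS_j(s)\qquad\text{for all }i,j\in[N].
\end{equation}
\end{lemma}

PGSE needs nothing more. For GSE we use two further lemmas, which treat the rounds after and before $4K\tau^*$. Write $n_i(t)=T_{i,A_i(t)}(t)$ for the count of the arm that agent $i$ has just pulled.

\begin{lemma}[Gap estimate]\label{lem:gap}
Run GSE with $T>N$, and suppose that $E$ holds. Let $4K\tau^*<t\le T$ be a round with $k^*\in\calS_j(t)$ for all $j$. Then for every agent $i$ and every $k\in\calS_i(t)\setminus\{k^*\}$,
\[
|z_{i,k^*}(t)-z_{i,k}(t)-\Delta_k|<2c(n_i(t)).
\]
\end{lemma}

\begin{lemma}[No early elimination]\label{lem:early}
If $\log T\ge144$, then with probability at least $1-3NK/T$, GSE drops no arm in the first $4K\tau^*$ rounds.
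\end{lemma}

\begin{theorem}[Same algorithm]\label{thm:gse}
If $\log T\ge144$, then
\begin{equation}\label{eq:explicit}
\Reg_T(\mathrm{GSE})\le\sum_{k:\Delta_k>0}\Big(\frac{256\log T}{\Delta_k}+32N(\sqrt N+\tau^*)+N(Q+2)\Delta_k\Big)+5KN^2 .
\end{equation}
Consequently, for all $T$,
\[
\Reg_T(\mathrm{GSE})=\calO\Big(\sum_{k:\Delta_k>0}\frac{\log T}{\Delta_k}+K\Big[\frac{N^2\log T}{p\lambda}+\frac{KN^2\log(NT)}{p}\Big]\Big).
\]
\end{theorem}

\begin{theorem}[Same bound]\label{thm:pgse}
For all $T$,
\[
\Reg_T(\mathrm{PGSE})\le\sum_{k:\Delta_k>0}\frac{512\log T}{\Delta_k}+64N\tau^*+18KN+9N^2=\calO(\calR).
\]
\end{theorem}

\begin{remark}[The early rounds]
Lemma~\ref{lem:early} is needed because $z_{i,k}$ can leave $[0,1]$, so a test could fire while the radii still exceed $1$. Its threshold on $T$ is crude. If the test is skipped in the first $4K\tau^*$ rounds, the lemma is unnecessary. The same proof then gives \eqref{eq:explicit} for all $T$ and for any integer offset $Q\ge0$, including $Q=0$.
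\end{remark}

\begin{remark}[Comparison of Proofs]
Inclusion \eqref{eq:spread} and Lemma~\ref{lem:clock} replace the waiting-time and wave arguments of \citet[Lemma~A.4]{liu2025}. We also avoid two steps that are left unjustified there. Their Lemma~A.2 applies a fixed-sample tail bound at data-dependent sample sizes, whereas \eqref{eq:E} uses one deterministic size for all agents. Their bound on recent increments replaces past counts by the larger current count in a denominator. This can lose more than a constant when counts are of order $\tau^*$, which is the range that Lemma~\ref{lem:early} covers.
\end{remark}

\subsection{Lower Bound}
The next result shows that both network terms of Theorem~\ref{thm:gse} are tight for GSE.

\begin{theorem}\label{thm:lower}
Suppose that, at every agent, arm $1$ always pays $1$ and all other arms always pay $0$. For every connected $\calG$, every $p\le1/2$ and every $T\ge K(Q+4\tau^*)$,
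\[
\Reg_T(\mathrm{GSE})\ge(K-1)\Big[\frac{8N^2\log T}{p\lambda}+\frac{KN^2\log(NT)}{p}\Big]\ge\frac{K-1}{2}\,\calR .
\]
\end{theorem}

\begin{remark}[Comparison with the Stated Bound]
The condition on $T$ holds for all large $T$, since $Q$ and $\tau^*$ grow logarithmically. The factor $K$ is lost in the final summations of \citet{liu2025}. The proof of their Lemma~5.2 charges both $\tau^*$ and $KL^*$ to every suboptimal arm, while their Theorem~5.3 counts each once per agent.
\end{remark}

\section{Conclusion and Future Work}
A single mixing event controls both the estimates and the active sets. It leads to the tight network terms of GSE, and to a one-page proof of the bound \eqref{eq:R} for the phased algorithm. We do not know whether \eqref{eq:R} can be reached on all graphs and horizons by changing only the radius of GSE.

\appendix
\section{Auxiliary results}
We use the inequality of \citet{hoeffding1963} in the following form. For finitely many independent $Y_a\in[0,1]$ and a fixed coefficient vector $v$,
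\begin{equation}\label{eq:hoeffding}
\PP\Big(\Big|\sum_av_a(Y_a-\E Y_a)\Big|>\|v\|_2\sqrt{\log T}\Big)\le\frac2{T^2}.
\end{equation}
Put $\gamma=\lambda/N\in(0,1]$, so that $p\gamma\tau^*\ge2\log T$.

\begin{lemma}[Contraction]\label{lem:contract}
Let $\Psi$ be a product of $g$ independent copies of $W_1$, and let $x\perp\bone$ be fixed with $\|x\|_2\le1$. For every $\theta\ge1$,
\[
\E\|\Psi x\|_2^{2\theta}\le\big(1-p+p(1-\gamma)^\theta\big)^g .
\]
\end{lemma}
\begin{proof}
Each factor preserves $\bone^\perp$. By independence and scaling, it suffices to take $g=1$ and $\|x\|_2=1$. The Laplacian of any graph on $[N]$ lies between $0$ and that of the complete graph, $N(I-J)$, so $0\preceq W_1\preceq I$. For an edge $e=\{i,j\}$ of $\calG$, let $B_e$ indicate its presence in $\calG_1$, and put $\alpha_e=(x_i-x_j)^2/N$. Then $\alpha=\sum_e\alpha_e\in[\gamma,1]$, and
\[
\|W_1x\|_2^2\le x^\top W_1x=1-\sum_e\alpha_eB_e=\sum_e\frac{\alpha_e}{\alpha}(1-\alpha B_e).
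\]
By Jensen's inequality, the $\theta$-th moment of the right side is at most $1-p+p(1-\alpha)^\theta$.
\end{proof}

\begin{lemma}[Pull counts]\label{lem:clock}
Run GSE with $T>N$, and suppose that $E$ holds. As long as no active set is empty, the following hold for all agents $i,j$ and rounds $r$.
\begin{enumerate}
\item[(a)] $n_i(r)$ is nondecreasing and at least $r/K$. For $k\in\calS_i(r)$, both $T_{i,k}(r-1)$ and $T_{i,k}(r)$ lie in $\{n_i(r)-1,n_i(r)\}$.
\item[(b)] If $|\calS_i(r+w)|\ge2$, then $n_i(r+w)\le n_i(r)+\tau^*$.
\item[(c)] $n_j(r+w)\ge n_i(r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the periodic list $1,\dots,K,1,\dots,K,\dots$. Put $q_i(0)=0$, and let $q_i(r)$ be the first position after $q_i(r-1)$ that holds an arm of $\calS_i(r)$. Active sets only shrink, so no occurrence of an arm that is still active has been skipped. By induction, the arm at $q_i(r)$ is therefore the least-pulled active arm of smallest index, namely $A_i(r)$. Hence $n_i(r)=\lceil q_i(r)/K\rceil$, and (a) follows.

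For (b), the $K\tau^*$ positions after $q_i(r)$ include at least $2\tau^*=w$ that cannot be skipped. So $q_i(r+w)\le q_i(r)+K\tau^*$.

For (c), we show $q_j(r+w)\ge q_i(r)$ by induction, the case $r=0$ being trivial. Position $q_j(r+w)$ comes after $q_j(r-1+w)\ge q_i(r-1)$, and by \eqref{eq:spread} it holds an arm of $\calS_i(r)$. The first position with these two properties is $q_i(r)$.
\end{proof}

\section{Omitted details in Section~\ref{sec:theos}}\label{app:proofs}
If $T\le N$, the regret is at most $N^2$ and both upper bounds hold. In their proofs we assume $T>N$.

\subsection{The event $E$ and Phased GSE}
\begin{proof}[Proof of Lemma~\ref{lem:good}]
Let $\Phi=\Phi(s+w,s)$. The $j$-th column of $\Phi-J$ is $\Phi(e_j-\bone/N)$, so Lemma~\ref{lem:contract} with $\theta=1$ gives
\[
\E\|\Phi-J\|_{\mathrm{op}}^2\le\E\|\Phi-J\|_F^2\le N(1-p\gamma)^{2\tau^*}\le N/T^4 .
\]
By Markov's inequality and a union bound over $s$, the first condition of \eqref{eq:E} fails with probability at most $N/T$. By \eqref{eq:hoeffding} and a union bound over $k$ and $n$, the second fails with probability at most $2K/T$.

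On $E$ we have $[\Phi]_{i,j}\ge1/N-1/T>0$. So there are agents $j=v_s,v_{s+1},\dots,v_{s+w}=i$ with $[W_r]_{v_{r+1},v_r}>0$ for each $r$. This means that $v_r$ and $v_{r+1}$ are equal or adjacent in $\calG_r$. Then \eqref{eq:cap} gives $\calS_{v_{r+1}}(r+1)\subseteq\calS_{v_r}(r)$, and chaining these inclusions gives \eqref{eq:spread}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pgse}]
Assume $E$. We claim that all agents begin phase $m$ in the same round and with the same active set, that this set contains $k^*$, and that each of its arms has $\Delta_k\le8\cdot2^{-m}+4\sqrt N/T$.

This is clear for $m=1$. If it holds for $m$, then after averaging, \eqref{eq:E} gives
\[
|z_{i,k}-\mu_k|\le\frac{\sqrt N}{T}+\sqrt{\frac{\log T}{Nb_m}}\le\rho_m
\]
for every agent $i$ and active arm $k$. So $k^*$ passes every agent's test, and any arm that passes has $\Delta_k\le4\rho_m$. By \eqref{eq:spread}, the agreement step leaves each agent with the intersection of all $N$ sets. This proves the claim for $m+1$.

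Fix an agent. Arms with $\Delta_k\le8\sqrt N/T$ cost it at most $8\sqrt N$ in total. Any other arm pulled in phase $m$ has $\Delta_k\le16\cdot2^{-m}$. During averaging and agreement, these arms cost at most $\sum_{m\ge1}2w\cdot16\cdot2^{-m}=64\tau^*$. During sampling, such an arm $k$ costs at most
\[
\sum_{m\ge1:\ 2^m\le16/\Delta_k}\Big(\frac{4^m\log T}{N}+1\Big)\,16\cdot2^{-m}\le\frac{512\log T}{N\Delta_k}+16 .
\]
Sum over arms and agents, and add $NT\,\PP(E^c)\le N^2+2KN$. The result is $\calO(\calR)$ because $N\tau^*\le N+2N^2\log(T)/(p\lambda)$.
\end{proof}

\subsection{GSE}
\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $n=n_i(t)>4\tau^*$ and $s=t-w$, and note that $t>4w$. Agent $i$ still has two active arms, so Lemma~\ref{lem:clock}(b,c) gives, for every $j$,
\begin{equation}\label{eq:counts}
n\ge n_j(s)\ge n_i(t-2w)\ge n-2\tau^*\ge n/2,
\qquad
n_j(s-w)\ge n_i(t-3w)\ge n-3\tau^*\ge\tau^* .
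\end{equation}
Put $d_j(r)=z_{j,k^*}(r)-z_{j,k}(r)$. By \eqref{eq:gossip}, $d(r+1)=W_rd(r)+\delta(r)$, where $\delta_j(r)$ is the change of $\muhat_{j,k^*}-\muhat_{j,k}$ in round $r$. Only the mean of the pulled arm changes, so $|\delta_j(r)|\le1/n_j(r)$. Iterating over one window,
\begin{equation}\label{eq:window}
d(t)=Jd(s)+\big(\Phi(t,s)-J\big)d(s)+\sum_{r=s}^{t-1}\Phi(t,r+1)\delta(r).
\end{equation}

The matrices $\Phi$ are stochastic, so by \eqref{eq:counts} the last sum has sup norm at most $w\cdot2/n=4\tau^*/n$.

For the middle term, apply \eqref{eq:window} one window earlier. There the last sum has sup norm at most $w/\tau^*=2$, and trivially $\|d(s-w)\|_\infty\le T$. With \eqref{eq:E}, this gives $\|(I-J)d(s)\|_2\le\sqrt N+2\sqrt N$. Since $\Phi-J=(\Phi-J)(I-J)$, the middle term has norm at most $3\sqrt N/T\le3\sqrt N/n$.

Gossip preserves averages, so each entry of $Jd(s)$ equals $\frac1N\sum_j\big(\muhat_{j,k^*}(s-1)-\muhat_{j,k}(s-1)\big)$. By \eqref{eq:spread}, both arms belong to every $\calS_j(s)$. By \eqref{eq:counts} and Lemma~\ref{lem:clock}(a), each of these means uses between $n-2\tau^*-1$ and $n$ samples. Extending it to exactly $n$ samples changes it by at most $(2\tau^*+1)/n$, and then \eqref{eq:E} applies. Altogether,
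\[
|d_i(t)-\Delta_k|\le2\sqrt{\frac{\log T}{Nn}}+\frac{8\tau^*+2+3\sqrt N}{n}<2c(n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:early}]
Run GSE on the same graphs and rewards with the test switched off. Then every agent pulls arm $k$ for the $a$-th time in round $t_a=(a-1)K+k$. Fix $i$, $k$ and $t\le\min\{T,4K\tau^*\}$. We show that
\begin{equation}\label{eq:half}
|z_{i,k}(t)-1/2|<c_{i,k}(t)\qquad\text{with probability at least }1-3/T^2 .
\end{equation}
The lemma follows by a union bound: if all intervals contain $1/2$ in their interior, no test would fire, and the two runs coincide.

Let $n=T_{i,k}(t-1)\le4\tau^*$, so that $c_{i,k}(t)\ge c(n+1)$. Write $M(a)=(M_{j,k}(a))_{j\in[N]}$, and let $x_a$ be the probability vector $\Phi(t,t_a+1)^\top e_i$. By \eqref{eq:gossip},
\begin{equation}\label{eq:linear}
z_{i,k}(t)=\sum_{a=1}^n\langle x_a,M(a)-M(a-1)\rangle .
\end{equation}
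If $n\le Q$, then $|z_{i,k}(t)-1/2|\le n+1/2<4(\sqrt N+\tau^*)\le c(n+1)$. So assume $n>Q\ge4$, and put $\beta=\tau^*/n\ge1/4$.

\emph{The graphs.} The vectors $y_a=x_a-\bone/N$ satisfy $\|y_1\|_2\le\dots\le\|y_n\|_2\le1$, since each $W_r$ is a contraction. Let $h=\lceil n/2\rceil$ and $\varepsilon=\|y_h\|_2$. The product defining $x_h$ has $g\ge K(n-h)\ge n-1\ge Q$ factors. For $p<1$, put $u=-\log(1-p)\ge p$ and $\theta=(1+u)/\gamma$. Then
\[
1-p+p(1-\gamma)^\theta\le(1-p)(1+p/e)\le e^{-(1-1/e)u}
\qquad\text{and}\qquad p\gamma\theta\le2u .
\]
Lemma~\ref{lem:contract} and Markov's inequality give
\[
\PP\big(\varepsilon>e^{-p\gamma g/12}\big)\le e^{ug/3-(1-1/e)ug}\le e^{-uQ/4}\le T^{-2},
\]
where we used $uQ\ge2KN\log T$. For $p=1$ the matrices are deterministic, and this probability is $0$ by the case $\theta=1$. Outside this event, the bounds $p\gamma\ge2\log(T)/\tau^*$, $g\ge4n/5$ and $e^{-x}\le1/(ex)$ yield $\varepsilon\le3\beta/\log T$.

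\emph{The rewards.} Given the graphs, \eqref{eq:linear} is a linear form in independent rewards. Its mean is $\sum_j[x_1]_j\,\mu_{j,k}\in[0,1]$, and it equals
\[
\langle\bone/N,M(n)\rangle+\langle y_1,M(1)\rangle+\sum_{a=2}^n\langle y_a,M(a)-M(a-1)\rangle .
\]
For $a\ge2$, the increment $M_{j,k}(a)-M_{j,k}(a-1)$ has coefficient $-\frac1{a(a-1)}$ on each of the first $a-1$ rewards and $\frac1a$ on the $a$-th. These vectors, the classical Helmert contrasts, are orthogonal and have squared norm $\frac1{a(a-1)}$. Splitting the sum at $h$, the full coefficient vector has norm at most
\[
\frac1{\sqrt{Nn}}+\varepsilon+\sqrt{\varepsilon^2+\frac1h-\frac1n}\le\frac1{\sqrt{Nn}}+2\varepsilon+\frac1{\sqrt n}.
\]
Now apply \eqref{eq:hoeffding}, and use $\tau^*\ge2\log T$, $\beta\ge1/4$ and $\log T\ge144$. With conditional probability at least $1-2/T^2$,
\[
\Big|z_{i,k}(t)-\frac12\Big|\le\sqrt{\frac{\log T}{Nn}}+\frac12+\frac{6\beta}{\sqrt{\log T}}+\sqrt{\frac\beta2}
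\le\sqrt{\frac{\log T}{Nn}}+\Big(2+\frac12+\sqrt2\Big)\beta<c(n+1).
\]
This proves \eqref{eq:half}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gse}]
Assume $E$ and the event of Lemma~\ref{lem:early}. The probability that either fails is at most $5NK/T$, which contributes at most $5KN^2$ to the regret.

Suppose that $k^*$ is first dropped in round $t$, by the test of agent $i$ against arm $k$. Then $t>4K\tau^*$, and $z_{i,k}(t)-z_{i,k^*}(t)\ge2c(n_i(t))$ by Lemma~\ref{lem:clock}(a). This contradicts Lemma~\ref{lem:gap}, so $k^*$ is never dropped.

Now let $\Delta_k>0$, and put
\[
n=Q+1+\Big\lceil\frac{256\log T}{N\Delta_k^2}+\frac{32(\sqrt N+\tau^*)}{\Delta_k}\Big\rceil ,
\qquad\text{so that}\qquad c(n-1)\le\frac{\Delta_k}{4}.
\]
Suppose that agent $i$ pulls $k$ for the $n$-th time in round $t$. Then $n_i(t)=n>4\tau^*$. No arm is dropped in the first $4K\tau^*$ rounds, so $t>4K\tau^*$. Lemmas~\ref{lem:gap} and~\ref{lem:clock}(a) give
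\[
z_{i,k^*}(t)-z_{i,k}(t)>\Delta_k-2c(n)\ge2c(n-1)\ge c_{i,k^*}(t)+c_{i,k}(t),
\]
and $k$ is dropped. Hence $T_{i,k}(T)\le n$. Multiplying by $\Delta_k$ and summing over $i$ and $k$ proves \eqref{eq:explicit}.

The second claim follows from $\tau^*\le1+2N\log(T)/(p\lambda)$ and $Q\le KN(1+2\log(NT)/p)$. For $\log T<144$ it holds because $\Reg_T\le NT=\calO(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All agents pull arm $1$ in round $1$. Hence for $t\ge2$ we have $z_{i,1}(t)=1$, and $z_{i,k}(t)=0$ for $k\ne1$. Since $c(n)>1$ for $n\le Q+4\tau^*$, no test fires in the first $K(Q+4\tau^*)$ rounds. In these rounds every agent pulls every arm $Q+4\tau^*$ times, so
\[
\Reg_T(\mathrm{GSE})\ge N(K-1)(Q+4\tau^*).
\]
For $p\le1/2$ we have $-\log(1-p)\le2p$, and thus $Q\ge KN\log(NT)/p$. Together with the definition of $\tau^*$, this gives the first inequality. The second holds because, on this instance, the first term of $\calR$ is $(K-1)\log T$, which is at most its third term.
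\end{proof}

\end{document}
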